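# Worst-Case Convergence Rate of Gradient Flow for Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly gradient flow on $\frac12\|\Sigma-UV^\top\|_F^2$ can approach stationarity when the $d\times d$ target and the initialization are arbitrary matrices of bounded spectral norm. In the worst case, the smallest gradient norm up to time $T$ is $\Theta(\min\{\sqrt{d/T},\,d^2/T\})$. No condition number, spectral gap or balancedness enters. The reason is that every trajectory has length $O(d^2)$, which we prove with the sharp leading constant. The best explicit bound we know of was exponential. Symmetric trajectories $U\equiv V$ match both upper bounds. Our main tool is a logistic differential inequality for each singular value of the residual. A discrete analogue extends the length bound to gradient descent with a constant step size.

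## 1. Introduction

We consider gradient flow, started at an arbitrary point $(U_0,V_0)$, for the *asymmetric* factorization problem

$$\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}} f(U,V):=\frac12\|\Sigma-UV^\top\|_F^2 .$$

Put $d:=\min\{m,n\}$, and call $m=n=r=d$ the square case. In that case, Ye and Du [12] proved a convergence rate for full-rank targets and very small random initializations by coupling the flow to a symmetric trajectory, one with $U\equiv V$. Symmetric trajectories reduce to a Riccati equation with an explicit solution. A general trajectory is close to none of them, which raises a question: *can an asymmetric trajectory behave worse than all symmetric ones?* It might approach stationarity more slowly, travel farther, or pass through more of the $2^d-1$ families of saddle points.

The known rates do not settle this, because they restrict the initial point. They require it to be small and random [12, 13], or to have a positive conserved spectral margin [9, 14]. From an arbitrary point, no rate for the loss is possible, since the point may be a saddle. The meaningful quantity is then the gradient norm, for which the usual energy argument gives $O(\sqrt{d/T})$.

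A bound on the length of a trajectory improves $1/\sqrt T$ to $1/T$. Josz [5] proved that lengths are uniformly bounded for a fixed target and a bounded set of initial points. He deduced the rate $o(1/T)$ along each trajectory of gradient descent, but neither the constant nor the admissible step size is explicit. The explicit bound of D'Acunto and Kurdyka [1] for polynomials gives $e^{O(d^2)}$ in the square case. The bounds in [4] need properties such as quasiconvexity or a Polyak–Łojasiewicz inequality, which $f$ lacks. The Łojasiewicz exponents studied in [3, 6] govern the behavior near a limit point.

We show that the answer is no in all three senses. The scale of an instance is measured, in spectral norm, by

$$\Lambda:=\|\Sigma\|+\|U_0\|^2+\|V_0\|^2 .$$

**Theorem 1** *Let $\rho_d(T)$ be the supremum of $\min_{t\le T}\|\nabla f(U(t),V(t))\|_F$ over all square instances with $\Lambda\le1$. For all $d\ge2$ and $T\ge1$,*

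$$\frac1{2000}\min\left\{\sqrt{\frac dT},\frac{d^2}T\right\}\le\rho_d(T)\le7\min\left\{\sqrt{\frac dT},\frac{d^2}T\right\}.$$

*The lower bound holds already for symmetric trajectories and targets of condition number at most $4$.*

Thus the generic nonconvex rate is exact until time $d^3$ and is beaten afterwards. The improvement comes from the following bound, valid for all shapes.

**Theorem 2** *Suppose $\Sigma$ has $k$ distinct positive singular values. The length $L:=\int_0^\infty\|\nabla f\|_F\,\mathrm dt$ of every trajectory satisfies*

$$L\le\frac{\pi}{\sqrt2}\min\{2r,d\}\,(k+2)\sqrt\Lambda\qquad\text{and}\qquad L\le\left(\frac{\pi}{2\sqrt2}\,d^2+30\,d^{3/2}\right)\sqrt\Lambda .$$

*In the square case, the supremum of $L/\sqrt\Lambda$ over all targets and symmetric trajectories is at least $\frac{\pi}{2\sqrt2}\,d(d-1)$.*

The length bound survives discretization, with a step size that does not depend on the condition number.

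**Theorem 3** *For every target, every initial point and every step size $0<\eta\le1/(100\,d\Lambda)$, the iterates of gradient descent satisfy*

$$\sum_{t\ge0}\eta\|\nabla f(U_t,V_t)\|_F\le75\,d^2\sqrt\Lambda .$$

*In particular, at most $75\,d^2\sqrt\Lambda/(\eta\epsilon)$ iterates have gradient norm $\epsilon$ or more.*

Finally, Corollary 10 shows that any sequence of saddles visited by an asymmetric trajectory is also visited by a symmetric one. To our knowledge, Theorems 2 and 3 are the first polynomial length bounds for asymmetric factorization that cover every initialization.

## 2. Problem Setup

With the residual $R:=\Sigma-UV^\top$, gradient flow is $\dot U=RV$, $\dot V=R^\top U$. Define

$$H:=\begin{pmatrix}0&\Sigma\\\Sigma^\top&0\end{pmatrix},\quad W:=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad\Gamma:=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix},\quad\mathcal R:=H-W\Gamma W^\top=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$

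Gradient flow and gradient descent then read

$$\dot W=\mathcal RW\Gamma,\qquad W_{t+1}=W_t+\eta\,\mathcal R_tW_t\Gamma .\tag{1}$$

Replacing $(\Sigma,W)$ by $(c\Sigma,\sqrt c\,W)$, and dividing time or step size by $c$, maps trajectories to trajectories. It preserves $L/\sqrt\Lambda$ and $\eta\Lambda$, so we may normalize $\Lambda>0$ freely.

### 2.1. Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $|\cdot|$. We write $g:=\|\nabla f\|_F=\|\mathcal RW\|_F$ and $[i]:=\{1,\dots,i\}$.

For a symmetric matrix, $\lambda_j$ is the $j$-th largest eigenvalue and $n_+$ is the number of positive eigenvalues. For $j\in[d]$, the singular values of $\Sigma$ and $R$ are $\sigma_j=\lambda_j(H)$ and $s_j=\lambda_j(\mathcal R)$. Note that $s_1(0)\le\Lambda$. Let $\nu_t(z):=\#\{j:s_j(t)>z\}$.

We differentiate eigenvalues using Rellich's theorem [7, Chapter II, §6]. If $F(t)$ is symmetric and real analytic, then $\lambda_j(F(t))$ is continuous and piecewise analytic. Outside a discrete set, its derivative is $e^\top\dot Fe$ for some associated unit eigenvector $e$.

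## 3. Main Difficulty and Technique Overview

As Ye and Du [12] point out, the singular values of the factors are not monotone in the asymmetric case. They therefore treat the symmetric part $P$ and the skew part $Q$ of the residual separately, and keep the error terms small by keeping $U-V$ small. For us nothing is small.

We keep $R=P+Q$ in one piece. By (1),

$$\dot{\mathcal R}=-WW^\top\mathcal R-\mathcal RWW^\top .\tag{2}$$

This equation is standard and is normally used to bound $\|R\|_F$, as in [9]. It also has the form of the matrix equation in [12, Lemma 2], and it makes *each* $s_j$ non-increasing.

Monotonicity alone does not bound the length. Since $g^2=-\sum_js_j\dot s_j$, a slower descent makes a longer path. We therefore show that $s_j$ can be slow only near zero or a singular value of $\Sigma$. The resulting cost of crossing a gap $(a,b)$ in the spectrum is proportional to

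$$\int_a^b\frac{\mathrm dz}{\sqrt{(z-a)(b-z)}}=\pi,$$

however narrow the gap is. This is the Łojasiewicz–Kurdyka length argument [8], applied to every singular value instead of to the loss.

For gradient descent even monotonicity fails. If $d=2$ and $R_t=e_1e_1^\top$, then $\det R_{t+1}=-\eta^2(U_tU_t^\top)_{21}(V_tV_t^\top)_{12}$, so a zero singular value can become positive. Such errors can exceed any spectral gap. We remove them exactly by inserting an auxiliary matrix between the two factors.

## 4. Warm up: symmetric case

Symmetric trajectories supply our lower bounds. In this section the instance is square, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $U=V=A$. Then

$$\dot A=\Sigma A-AA^\top A,\qquad\dot S=\Sigma S+S\Sigma-2S^2\quad\text{for }S:=AA^\top .\tag{3}$$

The first construction performs about $d^2/4$ exchanges of neighboring singular directions, one after another and without a pause.

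**Lemma 4** *For $d\ge2$ and $T\ge d^3$, there is a symmetric trajectory with $\frac1{12}I\preceq\Sigma\preceq\frac13I$ and $\|A(0)\|^2\le\frac13$ such that $g(t)\ge d^2/(160\,T)$ for all $t\in[0,T]$.*

For the second construction, suppose $\sigma_1>\dots>\sigma_d>0$. At any critical point, symmetric or not, $\mathcal RW=0$, and hence $\mathcal RH=\mathcal R^2=H\mathcal R$. Since $H$ has simple spectrum, it follows that

$$UV^\top=\Sigma_I:=\sum_{i\in I}\sigma_ie_ie_i^\top\quad\text{for some }I\subseteq[d].$$

Write $I\trianglelefteq J$ if $|I\cap[i]|\le|J\cap[i]|$ for all $i$.

**Lemma 5** *Let $\varepsilon>0$. For every chain $I_1\trianglelefteq\dots\trianglelefteq I_N$, there is a symmetric trajectory with $\|A(0)\|<\varepsilon$ along which $AA^\top$ passes within $\varepsilon$ of $\Sigma_{I_1},\dots,\Sigma_{I_N}$, in this order. There is also one with $\|A(0)\|<\varepsilon$ and $L\ge\frac\pi{2\sqrt2}\,d(d-1)\sqrt{\sigma_d}-\varepsilon$.*

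The first assertion reflects the classical description of Riccati flows by Schubert cells [10]. Appendix A proves both lemmas directly.

## 5. Asymmetric case

The upper bounds take three steps.

- We prove a differential inequality for each $s_j$. This bounds the length up to a constant factor.
- We show that little length is spent while $s_j>\sigma_j$. This gives the sharp constant.
- We construct a corrected residual for which the first step carries over to discrete time.

The proofs are in Appendix B.

### 5.1. Step 1: a logistic inequality

**Lemma 6** *The flow exists for all $t\ge0$, and $\|W(t)\|^2\le\Lambda$.*

Let $0=\tau_0<\tau_1<\dots<\tau_k=\sigma_1$ list zero and the distinct positive singular values of $\Sigma$. Define

$$w(z):=\begin{cases}\dfrac{(z-\tau_{i-1})(\tau_i-z)}{\Lambda+\tau_i-\tau_{i-1}},&\tau_{i-1}\le z\le\tau_i,\\[2mm]z-\sigma_1,&z\ge\sigma_1,\end{cases}\qquad\phi(s):=\int_0^s\frac{\mathrm dz}{\sqrt{2w(z)}} .$$

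The function $w$ is $1$-Lipschitz. A gap of width $h$ contributes $\frac\pi{\sqrt2}\sqrt{\Lambda+h}\le\frac\pi{\sqrt2}\sqrt\Lambda\,(1+\frac h{2\Lambda})$ to $\phi$. The widths sum to $\sigma_1\le\Lambda$, and the interval $[\sigma_1,\Lambda]$ contributes at most $\sqrt{2\Lambda}$. Therefore

$$\phi(\tau_i)\le\frac\pi{\sqrt2}\left(i+\frac12\right)\sqrt\Lambda,\qquad\phi(\Lambda)\le\frac\pi{\sqrt2}(k+2)\sqrt\Lambda\le7d\sqrt\Lambda .\tag{4}$$

The next lemma adapts the argument behind Temple's eigenvalue inequality [11]. In the lemma and in (4), $\Lambda$ may be any positive number that is at least $\sigma_1$.

**Lemma 7** *Let $\|W\|^2\le\Lambda$ and $\beta\ge1$. Let $\mathcal K$ be symmetric and invertible with $\|\mathcal K\|\le\beta$. If $e$ is a unit eigenvector of $H-W\mathcal K^{-1}W^\top$ with eigenvalue $z\ge0$, then $\beta\,|\mathcal K^{-1}W^\top e|^2\ge w(z)$.*

Taking $\mathcal K=\Gamma$ gives an asymmetric counterpart of the logistic curves in [12, Theorem 4].

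**Proposition 8** *Along every trajectory, $\dot s_j\le-2s_jw(s_j)$ almost everywhere. Consequently, for $t_1\le t_2$,*

$$\int_{t_1}^{t_2}\sqrt{-s_j\dot s_j}\;\mathrm dt\le\phi(s_j(t_1))-\phi(s_j(t_2)).\tag{5}$$

### 5.2. Step 2: the sharp constant

Summing (5) allows all $d$ singular values to cross all $d$ gaps, which is twice what the construction in Lemma 5 achieves. The additional crossings occur while $s_j>\sigma_j$. We measure this excess by the non-increasing function

$$X(t):=\frac12\sum_j\max\{s_j(t)^2-\sigma_j^2,\,0\}.$$

**Lemma 9** *We have $X\le d\,g^{4/3}$ at all times, and $\int_0^\infty\sqrt{-\dot X}\,\mathrm dt\le27\,d^{3/2}\sqrt\Lambda$.*

Monotonicity also answers the question about saddles. Take a square instance with diagonal $\Sigma$ and $\sigma_1>\dots>\sigma_d>\sigma_{d+1}:=0$. Say that a trajectory *visits* $I$ when $\|UV^\top-\Sigma_I\|<\frac12\min_i(\sigma_i-\sigma_{i+1})$.

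**Corollary 10** *From any initial point, the visited sets increase in the order $\trianglelefteq$. Hence some symmetric trajectory visits all of them in the same order. A trajectory visits at most $d(d+1)/2$ proper subsets of $[d]$, and this number is attained.*

### 5.3. Step 3: gradient descent

Normalize $\Lambda=1/5$, so that $\eta\le1/(20d)$. In this step, $w$ and $\phi$ are defined with $1$ in place of $\Lambda$. Set $\Xi_0:=0$ and

$$\Xi_{t+1}:=(I-\eta U_t^\top U_t)\,\Xi_t\,(I-\eta V_t^\top V_t)+\eta^2U_t^\top R_tV_t .\tag{6}$$

The *corrected residual* is

$$\tilde R_t:=\Sigma-U_t(I+\Xi_t)^{-1}V_t^\top .$$

It is used only in the analysis. Let $\tilde s_j(t)$ be its singular values, and let $\tilde g_t^2:=\|\tilde R_tV_t\|_F^2+\|\tilde R_t^\top U_t\|_F^2$.

**Proposition 11** *For all $t$, we have $\|W_t\|\le1$, $\|R_t\|\le1$ and $\|\Xi_t\|\le\eta$. Every $\tilde s_j(t)$ is non-increasing in $t$, and*

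$$\eta\,\tilde g_{t+1}\le4\sum_j\big(\phi(\tilde s_j(t))-\phi(\tilde s_j(t+1))\big).\tag{7}$$

The right side telescopes. Theorem 3 follows because the correction accounts for at most a tenth of the true length.

## 6. Conclusion

Ye and Du used symmetric trajectories as an approximation near the origin. We have shown that they are also extremal over the whole parameter space. At a given scale $\Lambda$, they attain the worst convergence rate up to a constant and the greatest length to leading order. They also realize every possible sequence of saddles.

These results bound the time spent moving. The time spent resting near a saddle depends on the distribution of the initial point and is not addressed here. For gradient descent, letting $\eta\to0$ shows that the factor $d^2$ in Theorem 3 is necessary. We do not know whether the step size has to shrink with $d$.

## Appendix A. Proofs for Section 4

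**Proof of Lemma 4.** Let $p:=\lfloor d/2\rfloor$, $q:=d-p$ and $\delta:=pq/T$. Then $\frac{2d^2}{9T}\le\delta\le\frac1{4d}$. Put $\sigma_i:=\frac13-\delta i$, and define $C\in\mathbb R^{d\times p}$ by

$$C_{il}:=\exp\left(-\tfrac12\big(i-l(q+1)\big)^2\right).$$

The minors computed below show that $C$ has rank $p$.

Let $\Pi(t)$ be the orthogonal projector onto the range of $e^{\Sigma t}C$. It satisfies $\dot\Pi=\Sigma\Pi+\Pi\Sigma-2\Pi\Sigma\Pi$, so $\Sigma^{1/2}\Pi\Sigma^{1/2}$ solves the equation for $S$ in (3). Starting from $A(0):=\Sigma^{1/2}\Pi(0)$, we therefore have $S=\Sigma^{1/2}\Pi\Sigma^{1/2}$ at all times. Hence

$$g^2=2\operatorname{tr}\big((\Sigma-S)S(\Sigma-S)\big)=2\|\Sigma^{1/2}(I-\Pi)\Sigma\Pi\|_F^2\ge\tfrac16\|(I-\Pi)\Sigma\Pi\|_F^2 .$$

The function $\psi(t):=\ln\det(C^\top e^{2\Sigma t}C)$ has $\psi'=2\operatorname{tr}(\Sigma\Pi)$ and $\psi''=4\|(I-\Pi)\Sigma\Pi\|_F^2$. Draw rows $i_1<\dots<i_p$ with probability proportional to the square of the corresponding minor of $e^{\Sigma t}C$. Put $y_l:=i_l-l$, so that $0\le y_1\le\dots\le y_p\le q$. By the Cauchy–Binet formula, $\psi''=4\delta^2\operatorname{Var}(\sum_ly_l)$. Thus

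$$g^2\ge\frac{\delta^2}6\operatorname{Var}\Big(\sum_ly_l\Big).\tag{8}$$

Up to column scaling, $e^{\Sigma t}C$ has entries $\exp(-\frac12(i-l(q+1)+\delta t)^2)$. Each maximal submatrix is a row- and column-scaled Vandermonde matrix with nodes $e^{(q+1)i_a}$. Its determinant is therefore the product of its diagonal entries times

$$\prod_{a<b}\big(1-e^{-(q+1)(i_b-i_a)}\big)\in\Big[1-\tbinom p2e^{-p-1},\,1\Big]\subseteq[0.9,1].$$

So the probability of $y$ is proportional to a factor in $[\frac12,1]$ times

$$\omega(y):=\prod_le^{-(y_l-c_l)^2},\qquad c_l:=lq-\delta t .$$

Fix $t\in[0,T]$. Since $0\le\delta t\le pq$, there is an index $l^*$ with $c_{l^*}\in[0,q]$. Let $y_l^*$ be a point of $\{0,\dots,q\}$ nearest to $c_l$. Then $y^*_l=0$ for $l<l^*$ and $y^*_l=q$ for $l>l^*$. Obtain $y'$ by changing $y^*_{l^*}$ by one, staying in $[0,q]$ and within distance $1$ of $c_{l^*}$. Both sequences are non-decreasing, and $\omega(y')\ge\omega(y^*)/e$.

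To bound the total weight, drop the ordering constraint, so that $\sum_y\omega(y)/\omega(y^*)$ factors over $l$. The factor for $l^*$ is at most $e^{1/4}(1+\sqrt\pi)\le4$. For $l\ne l^*$, the distance from $c_l$ to $[0,q]$ is at least $h:=|l-l^*|-1$, so the factor is at most

$$1+\sum_{a\ge1}e^{-a^2-2ah}\le1+\tfrac12e^{-2h}.$$

The product of these other factors is at most $\exp(\sum_{h\ge0}e^{-2h})\le4$.

Consequently $y^*$ and $y'$ each have probability at least $1/(32e)>1/100$. Their coordinate sums differ by one, so the variance is at least $1/200$. Now (8) gives $g\ge\delta/35\ge d^2/(160\,T)$. ∎

**Proof of Lemma 5.** Say that $A$ has *pivot set* $I=\{i_1<\dots<i_p\}$ if, for $l\le p$, the first nonzero entry of column $l$ is in row $i_l$, and all other columns vanish.

We first show that the trajectory from such a point has $AA^\top\to\Sigma_I$. Zero columns stay zero, so discard them. By (3), $A(t)=e^{\Sigma t}A(0)Z(t)$, where $\dot Z=-ZA^\top A$ and $Z(0)$ is the identity. In particular, $Z(t)$ is invertible. The $l$-th column of $e^{\Sigma t}A(0)$, multiplied by $e^{-\sigma_{i_l}t}$, tends to a nonzero multiple of $e_{i_l}$. So the projector $\Pi$ onto the range of $A$ tends to the projector onto $\operatorname{span}\{e_i:i\in I\}$. Moreover, $\lambda:=\lambda_p(A^\top A)>0$ satisfies

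$$\dot\lambda\ge2\lambda(\sigma_d-\lambda),\tag{9}$$

so the rank does not drop in the limit. The upper bounds of Theorem 2, whose proof does not use this lemma, show that the trajectory converges to a critical point. Its product must then be $\Sigma_I$.

Next let $I\trianglelefteq J=\{j_1<\dots<j_{p'}\}$. Then $p'\ge p$, and $j_l\le i_l$ for $l\le p$. Adding a sufficiently small nonzero number to the entries $(j_l,l)$ of $A(0)$ changes the pivot set to $J$. On any prescribed bounded time interval, this changes the trajectory and its length as little as we wish.

Start from $A(0)=0$ and apply this step along the chain. Each time, choose the interval long enough to contain all the passages arranged so far. This proves the first assertion.

For the second, consider a step that replaces $i+1\in I$ by $i\notin I$, so that $p'=p$. Let $\theta$ be the angle between $e_i$ and the range of $A$, and fix a small $\varepsilon'>0$. Choose the end $t_1$ of the interval so late that $\theta(t_1)>\frac\pi2-\varepsilon'$ and $\lambda(t_1)>\sigma_d-\varepsilon'$. Both inequalities persist under a small perturbation. Along the perturbed trajectory, $\theta\to0$, and (9) keeps $\lambda>\sigma_d-\varepsilon'$ after $t_1$.

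With $A^\dagger$ denoting the pseudoinverse,

$$\left|\frac{\mathrm d}{\mathrm dt}\cos^2\theta\right|=2\left|e_i^\top(I_d-\Pi)\dot AA^\dagger e_i\right|\le2\sin\theta\cos\theta\,\frac{\|\dot A\|_F}{\sqrt\lambda}.$$

Hence $g=\sqrt2\|\dot A\|_F\ge\sqrt{2\lambda}\,|\dot\theta|$ whenever $0<\theta<\frac\pi2$. The step therefore adds length at least $\sqrt{2(\sigma_d-\varepsilon')}\,(\frac\pi2-2\varepsilon')$ on a bounded interval after $t_1$. Later steps can preserve this length to any accuracy.

Use the chain that inserts $d$ and lowers it one unit at a time to $1$, then inserts $d$ and lowers it to $2$, and so on. It has $d(d-1)/2$ steps of the above kind. Taking $\varepsilon'$ small finishes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1. Step 1

**Proof of Lemma 6.** Let $G:=U^\top U+V^\top V$, $D:=U^\top U-V^\top V$ and $a:=\Lambda-\sigma_1$. Both $U^\top U$ and $V^\top V$ have derivative $U^\top RV+V^\top R^\top U$. So $D$ is constant, as observed in [2], and $\|D\|\le a$. Also,

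$$2(U^\top RV+V^\top R^\top U)=2(U^\top\Sigma V+V^\top\Sigma^\top U)+D^2-G^2\preceq2\sigma_1G+D^2-G^2 .\tag{10}$$

The left side is $\dot G$. Thus $\gamma:=\|G\|$ satisfies $\dot\gamma\le2\sigma_1\gamma+a^2-\gamma^2$, which is non-positive for $\gamma\ge2\sigma_1+a$. Since $\gamma(0)\le a$, we get $\gamma\le2\sigma_1+a$ for all time. Finally, $\|W\|^2=\frac12\max_\pm\|G\pm D\|\le\sigma_1+a$. ∎

**Proof of Lemma 7.** Put $\xi:=\mathcal K^{-1}W^\top e$. Then $(H-zI)e=W\xi$ and $e^\top(H-zI)e=\xi^\top\mathcal K\xi$.

If $z\ge\sigma_1$, this gives $z-\sigma_1\le-\xi^\top\mathcal K\xi\le\beta|\xi|^2$.

Otherwise $z\in[a,b]=[\tau_{i-1},\tau_i]$ for some $i$. Since $H$ has no eigenvalue in $(a,b)$,

$$0\le e^\top(H-aI)(H-bI)e=|W\xi|^2+(2z-a-b)\,\xi^\top\mathcal K\xi-(z-a)(b-z).$$

As $|2z-a-b|\le b-a$, we obtain $(z-a)(b-z)\le\beta(\Lambda+b-a)|\xi|^2$. ∎

**Proof of Proposition 8.** By (2) and Rellich's theorem, $\dot s_j=-2s_j|W^\top e|^2$ almost everywhere, where $e$ is a unit eigenvector of $\mathcal R$ for $s_j$. Lemmas 6 and 7, with $\mathcal K=\Gamma$ and $\beta=1$, give $|W^\top e|^2\ge w(s_j)$.

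Where $w(s_j)>0$, it follows that

$$\sqrt{-s_j\dot s_j}\le\frac{-\dot s_j}{\sqrt{2w(s_j)}}=-\frac{\mathrm d}{\mathrm dt}\phi(s_j).$$

Where $w(s_j)=0$, the value $s_j$ lies in a finite set, so $\dot s_j=0$ at almost all such times. Since $\phi(s_j)$ is non-increasing, integration gives (5). ∎

**Proof of the first bound in Theorem 2.** We have $g^2=-\dot f=\sum_j(-s_j\dot s_j)$, and all terms are non-negative. By (5),

$$\int_0^Tg\,\mathrm dt\le\sum_j\big(\phi(s_j(0))-\phi(s_j(T))\big)=\int_0^\Lambda\big(\nu_0(z)-\nu_T(z)\big)\phi'(z)\,\mathrm dz .$$

The matrix $R(0)-R(T)$ has rank at most $2r$, so $\nu_0-\nu_T\le\min\{2r,d\}$ by Weyl's inequalities. Now apply (4). In particular, $L\le7d^2\sqrt\Lambda$. ∎

**Proof of Theorem 1.** The upper bound follows from $\int_0^\infty g^2\,\mathrm dt\le f(U_0,V_0)\le d/2$ and $\int_0^\infty g\,\mathrm dt\le7d^2$.

For $T\ge d^3$, the lower bound is Lemma 4. For $1\le T<d^3$, put $T':=\max\{T,8\}$ and $b:=\lfloor T'^{1/3}\rfloor$. Then $2\le b\le d$ and $b^3\ge T'/8$. Take the direct sum of $\lfloor d/b\rfloor$ copies of the instance of Lemma 4 for $(b,T')$. Fill the remaining diagonal entries of $\Sigma$ with $\frac13$ and those of $A(0)$ with zero. Then $\Lambda\le1$, and on $[0,T]$,

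$$g\ge\sqrt{\frac d{2b}}\cdot\frac{b^2}{160\,T'}\ge\frac1{640}\sqrt{\frac d{T'}}\ge\frac1{2000}\sqrt{\frac dT}.\qquad∎$$

### B.2. Step 2

**Proof of Lemma 9.** Suppose $s_j>\sigma_j$. Any unit vector $e$ in the span of the top $j$ eigenvectors of $\mathcal R$ equals $\mathcal Rx$ for some $x$ with $|x|\le1/s_j$. So $|W^\top e|\le g/s_j$, and

$$e^\top He=e^\top\mathcal Re+(W^\top e)^\top\Gamma(W^\top e)\ge s_j-g^2/s_j^2 .$$

The Courant–Fischer theorem gives $s_j-\sigma_j\le g^2/s_j^2$. Hence

$$s_j^2-\sigma_j^2\le\min\{s_j^2,\,2g^2/s_j\}\le(2g^2)^{2/3},$$

and $X\le d\,g^{4/3}$ follows.

Now normalize $\Lambda=1$ and let $T_l:=7d^2\,2^l$ for $l\ge0$. Since $L\le7d^2$, we have $g\le2^{-l}$ at some time in $[0,T_l]$. As $X$ is non-increasing, $X(T_l)\le d\,2^{-4l/3}$. Also $X(0)\le d$. The Cauchy–Schwarz inequality on $[0,T_0]$ and on each $[T_l,T_{l+1}]$ gives

$$\int_0^\infty\sqrt{-\dot X}\,\mathrm dt\le\sqrt{T_0X(0)}+\sum_{l\ge0}\sqrt{T_lX(T_l)}\le\sqrt{7d^3}\Big(1+\sum_{l\ge0}2^{-l/6}\Big)\le27\,d^{3/2}.\qquad∎$$

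**Proof of the rest of Theorem 2.** Almost everywhere,

$$g\le\sqrt{-\dot X}+\sum_{j:\,s_j\le\sigma_j}\sqrt{-s_j\dot s_j}.$$

By (5), the sum integrates to at most $\sum_j\phi(\sigma_j)$. Each $\sigma_j$ equals some $\tau_i$ with $i\le d-j+1$, so (4) bounds this by $\frac\pi{\sqrt2}(\frac{d^2}2+d)\sqrt\Lambda$. Adding the bound of Lemma 9 gives the second upper bound.

For the lower bound, apply Lemma 5 and let $\varepsilon\to0$ and $\sigma_d/\sigma_1\to1$. ∎

**Proof of Corollary 10.** If $I$ is visited at time $t$, Weyl's inequality gives

$$\nu_t\Big(\frac{\sigma_i+\sigma_{i+1}}2\Big)=i-|I\cap[i]|\qquad\text{for all }i\in[d].$$

The left side is non-increasing in $t$ by Proposition 8. So the visited sets form an increasing chain, which Lemma 5 realizes symmetrically.

The integer $\sum_i|I\cap[i]|$ increases strictly whenever the visited set changes. For proper subsets it lies in $[0,\,d(d+1)/2-1]$, which bounds their number. The chain at the end of Appendix A, started at $\emptyset$, takes all these values. ∎

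### B.3. Step 3

Recall that $\Lambda=1/5$ and $\eta\le1/(20d)$. Sections B.3.1–B.3.3 prove Proposition 11, and Section B.3.4 proves Theorem 3.

#### B.3.1. Bounds on the iterates

We show by induction that $\|G_t\|\le4\Lambda$, with $G$ and $D$ as in the proof of Lemma 6. The set $\{\|G\|\le4\Lambda\}$ is convex. On it, $\|W\|\le1$ and $\|R\|\le5\Lambda=1$, and the Hessian of $f$ has norm at most $\|U\|^2+\|V\|^2+\|R\|\le13\Lambda$.

Suppose the iterates up to time $T$ lie in this set. Then $f_{t+1}\le f_t-\frac\eta2g_t^2$ for $t<T$. Since

$$D_{t+1}-D_t=\eta^2\big(V_t^\top R_t^\top R_tV_t-U_t^\top R_tR_t^\top U_t\big)$$

has norm at most $\eta^2g_t^2$, we get $\|D_T\|\le\Lambda+2\eta f_0\le\Lambda+\eta d\Lambda^2\le2\Lambda$. By (10),

$$G_{T+1}\preceq G_T+\eta\big(2\Lambda G_T-G_T^2+4\Lambda^2I\big)+100\,\eta^2\Lambda^3I .$$

The function $x+\eta(2\Lambda x-x^2)$ increases on $[0,4\Lambda]$. Hence $\|G_{T+1}\|\le4\Lambda-4\eta\Lambda^2+100\eta^2\Lambda^3\le4\Lambda$, which completes the induction.

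To bound $\Xi$, note that every vector $x$ satisfies

$$|(I-\eta U_t^\top U_t)x|^2\le|x|^2-\eta|U_tx|^2,\tag{11}$$

and likewise with $V_t$. Given unit vectors $x_T,y_T$, define backwards

$$x_t:=(I-\eta U_t^\top U_t)x_{t+1},\qquad y_t:=(I-\eta V_t^\top V_t)y_{t+1}.$$

By (11), both $\sum_{t<T}\eta|U_tx_{t+1}|^2$ and $\sum_{t<T}\eta|V_ty_{t+1}|^2$ are at most $1$. By (6) and Cauchy–Schwarz,

$$x_T^\top\Xi_Ty_T=\eta^2\sum_{t<T}(U_tx_{t+1})^\top R_t(V_ty_{t+1})\le\eta .$$

Thus $\|\Xi_T\|\le\eta$.

#### B.3.2. A congruence

Fix $t$, omit it from the notation, and mark time $t+1$ by $+$. Define

$$\mathcal X:=\begin{pmatrix}0&\Xi^\top\\\Xi&0\end{pmatrix},\qquad\mathcal K:=\Gamma+\mathcal X,\qquad M:=\Gamma W^\top W\Gamma,\qquad N_0:=I-\eta M .$$

Then $\tilde{\mathcal R}:=H-W\mathcal K^{-1}W^\top$ has zero diagonal blocks and off-diagonal blocks $\tilde R$ and $\tilde R^\top$. Recursion (6) becomes

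$$\mathcal X_+=N_0\mathcal XN_0+\eta^2\Gamma W^\top\mathcal RW\Gamma .$$

For $z\in[0,1]$, set $N:=N_0+\eta z\Gamma$ and

$$\mathbf Q:=\begin{pmatrix}H-zI&W\\W^\top&\mathcal K\end{pmatrix},\qquad\mathbf T:=\begin{pmatrix}I&\eta W\Gamma\\0&N\end{pmatrix}.$$

We compute $\mathbf T^\top\mathbf Q\mathbf T$. Its upper left block is $H-zI$. Its upper right block is $\eta(H-zI)W\Gamma+WN=W_+$, by (1). Using $H=\mathcal R+W\Gamma W^\top$ and $\Gamma W^\top W=M\Gamma$, its lower right block is

$$\eta^2\Gamma W^\top\mathcal RW\Gamma-\eta^2zM+(N+\eta M)\Gamma(N+\eta M)+N\mathcal XN .$$

Since $N+\eta M=I+\eta z\Gamma$, this equals

$$\mathcal K_++\eta z\big[\,2I-\eta M+\Gamma\mathcal XN_0+N_0\mathcal X\Gamma+\eta z\,\Gamma\mathcal K\Gamma\,\big].$$

By Section B.3.1, the bracket is at least $(2-5\eta)I\succeq I$. Therefore

$$\mathbf T^\top\mathbf Q\mathbf T\succeq\begin{pmatrix}H-zI&W_+\\W_+^\top&\mathcal K_++\eta zI\end{pmatrix}.\tag{12}$$

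For $0\le\mu\le\eta$, the matrices $\mathcal K$ and $\mathcal K_++\mu I$ are within $2\eta\le0.1$ of $\Gamma$. So each has $r$ eigenvalues of either sign, all of modulus in $[0.9,1.1]$. Define

$$F(\mu):=H-W_+(\mathcal K_++\mu I)^{-1}W_+^\top .$$

By (12), the block matrix on its right side has at most $n_+(\mathbf Q)$ positive eigenvalues. For each of these two block matrices, the count equals $r$ plus the count for the Schur complement of the lower right block. Hence

$$n_+\big(F(\eta z)-zI\big)\le n_+\big(\tilde{\mathcal R}-zI\big).\tag{13}$$

#### B.3.3. The discrete logistic inequality

Assume inductively that $\tilde s_1\le1$, which holds at time $0$. Fix $j\in[d]$ and take $z:=\tilde s_j$. The right side of (13) is at most $j-1$, so $\lambda_j(F(\eta z))\le z$. On the other hand, $F(0)=\tilde{\mathcal R}_+$ and

$$F'(\mu)=W_+(\mathcal K_++\mu I)^{-2}W_+^\top\succeq\tfrac12W_+W_+^\top .\tag{14}$$

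Thus $\lambda_j(F(\mu))\in[\tilde s_j^+,\tilde s_j]$ for $0\le\mu\le\eta z$. In particular, $\Delta_j:=\tilde s_j-\tilde s_j^+\ge0$. This proves monotonicity and closes the induction.

Let $w_j$ be the maximum of $w$ on $[\tilde s_j^+,\tilde s_j]$. By Rellich's theorem, Lemma 7 with $\beta=3/2$, and the Lipschitz property of $w$,

$$\frac{\mathrm d}{\mathrm d\mu}\lambda_j(F(\mu))\ge\tfrac23(w_j-\Delta_j)\quad\text{almost everywhere on }[0,\eta z].$$

Integrating gives $\Delta_j\ge\frac23\eta z(w_j-\Delta_j)$, and hence $\Delta_j\ge\frac12\eta\tilde s_jw_j$. If $\Delta_j>0$, then $w_j>0$ and

$$\sqrt{\eta\tilde s_j\Delta_j}\le\frac{2\Delta_j}{\sqrt{2w_j}}\le2\big(\phi(\tilde s_j)-\phi(\tilde s_j^+)\big).\tag{15}$$

If $\Delta_j=0$, both ends of (15) vanish.

It remains to relate the $\Delta_j$ to $\tilde g_+$. Let $E:=I-\frac\eta2W_+W_+^\top=\operatorname{diag}(E_U,E_V)\succ0$. By (14),

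$$F(\eta z)-zI\succeq\tilde{\mathcal R}_+-zE .$$

So (13), with $z=\tilde s_j$, shows that $E^{-1/2}\tilde{\mathcal R}_+E^{-1/2}$ has at most $j-1$ eigenvalues above $\tilde s_j$. Equivalently, the $j$-th singular value of $E_U^{-1/2}\tilde R_+E_V^{-1/2}$ is at most $\tilde s_j$. Since $E^{-1}\succeq I+\frac\eta2W_+W_+^\top$,

$$\|\tilde R\|_F^2\ge\operatorname{tr}\big(E_U^{-1}\tilde R_+E_V^{-1}\tilde R_+^\top\big)\ge\|\tilde R_+\|_F^2+\frac\eta2\tilde g_+^2 .$$

Hence $\eta\tilde g_+^2\le4\sum_j\tilde s_j\Delta_j$, and $\eta\tilde g_+\le2\sum_j\sqrt{\eta\tilde s_j\Delta_j}$. Together with (15), this proves (7). ∎

#### B.3.4. Removing the correction

By (7) and (4), and because $\eta\tilde g_0\le\eta\sqrt{2d}\le1$,

$$\sum_{t\ge0}\eta\tilde g_t\le1+4d\,\phi(1)\le29\,d^2 .\tag{16}$$

Fix $T$. Put $L_T:=\sum_{t\le T}\eta g_t$, $Y_t:=\eta^2U_t^\top R_tV_t$ and $\Theta:=\sum_{t\le T}\|Y_t\|_*$. Each $Y_t$ has rank at most $d$ and Frobenius norm at most $\eta^2g_t$, so $\Theta\le\eta\sqrt d\,L_T$.

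The identity $(I+\Xi)^{-1}=I-\Xi+\Xi(I+\Xi)^{-1}\Xi$ gives

$$\|R_t-\tilde R_t\|_F\le\|U_t\Xi_tV_t^\top\|_F+2\,\|U_t\Xi_t\|_F\,\|\Xi_tV_t^\top\|_F .\tag{17}$$

For the first term, expand each of $Y_0,\dots,Y_T$ by its singular value decomposition and propagate the rank-one pieces through (6). For $t\le T$, this writes

$$\Xi_t=\sum_l\theta_l\,x_{l,t}\,y_{l,t}^\top,\qquad\theta_l\ge0,\qquad\sum_l\theta_l=\Theta .$$

Here $x_{l,t}$ is zero before its piece enters, is a unit vector when it enters, and afterwards obeys $x_{l,t+1}=(I-\eta U_t^\top U_t)x_{l,t}$. The same holds for $y_{l,t}$ with $V_t$. By (11) and Cauchy–Schwarz, $\sum_t\eta|U_tx_{l,t}||V_ty_{l,t}|\le1$. Therefore

$$\sum_{t\le T}\eta\|U_t\Xi_tV_t^\top\|_F\le\Theta .$$

For the second term, let $\Xi_t':=\Xi_{t+1}-Y_t$. By (6) and (11), the difference $\|\Xi_t\|_F^2-\|\Xi_t'\|_F^2$ is at least each of $\eta\|U_t\Xi_t\|_F^2$ and $\eta\|\Xi_tV_t^\top\|_F^2$. So it is at least their geometric mean. Moreover,

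$$\|\Xi_{t+1}\|_F^2-\|\Xi_t'\|_F^2=\langle Y_t,\,\Xi_{t+1}+\Xi_t'\rangle\le2\eta\|Y_t\|_* .$$

Telescoping from $\Xi_0=0$ yields

$$\sum_{t\le T}\eta\,\|U_t\Xi_t\|_F\|\Xi_tV_t^\top\|_F\le2\eta\,\Theta .$$

Finally, $g_t\le\tilde g_t+\sqrt2\,\|R_t-\tilde R_t\|_F$. Combining this with (16) and (17),

$$L_T\le29\,d^2+\sqrt2\,(1+4\eta)\,\Theta\le29\,d^2+2\eta\sqrt d\,L_T\le29\,d^2+\frac{L_T}{10}.$$

So $L_T\le33\,d^2\le75\,d^2\sqrt\Lambda$ for every $T$, which proves Theorem 3. ∎
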